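# The Cost of Smooth Decision Boundaries in Circular Backpropagation Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— A circular backpropagation (CBP) network is a one-hidden-layer perceptron supplied with the extra input $\|x\|^2$. This paper asks which decision boundaries, besides spheres, become cheaper because of that input, and answers the question for every compact connected analytic hypersurface. The output weight and the number of threshold units needed to locate such a boundary within $\delta$ are both of order $\delta^{-\theta}$, up to logarithms. For the ordinary perceptron, $\theta=1/2$ in the plane and $\theta=1$ in higher dimensions. For CBP exactly five exponents occur: $0$ for spheres, $1/3$ for other plane curves, $1/2$ for canal hypersurfaces, $5/6$ for all remaining surfaces in $\mathbb R^3$, and $1$ otherwise. The extra input therefore saves a power of $1/\delta$ on every such boundary in dimensions two and three, and at most a constant factor on a generic boundary from dimension four on. Additional layers cannot lower the exponent for the number of threshold units.**

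***Index Terms*—Feedforward neural networks, pattern classification, circular units, margin, canal surfaces**

## I. Introduction

A LAYERED classifier assembles its decision boundary from the surfaces drawn by its hidden units. In the multilayer perceptron (MLP) these are hyperplanes. The CBP model of Ridella, Rovetta, and Zunino [1] also allows spheres, at the price of one more weight per unit. The same unit has since been studied as the spherical neuron [2], [3].

The benefit is assessed in [1] on arbitrary dichotomies of finite sets, where the worst-case number of threshold units is halved. That comparison does not involve the shape of the boundary. If the boundary is a sphere, one circular unit suffices. The present work asks what is gained when it is anything else, for instance an ellipsoid. Two resources are considered: the number of threshold units, and the total output weight at unit margin, which governs generalization bounds [4].

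Most earlier results concern linear units. Barron's theorem [5], applied to a smooth function vanishing on the boundary, gives weight $O(1/\delta)$ at tolerance $\delta$. Uniform approximation rates [6], [7] then give $O(\delta^{-2d/(d+1)})$ units, and better mean-square rates hold for very smooth functions [8]. Balls were treated in [9], and convex boundaries admit polytopes with $O(\delta^{-(d-1)/2})$ facets [10]. The closest formulation is that of E and Wojtowytsch [11], who study the least norm of a ReLU network separating two classes at distance $\delta$. Their norm controls the Lipschitz constant, so it is always at least of order $1/\delta$. To our knowledge, no sharp rates are available for circular units.

Several geometric ingredients are classical. Arc splines approximate curves to third order [12], and meshes with spherical faces are used in geometric design [13]. A curvature sphere generically touches a surface with contact $X^2+Y^3$ [14], and the sublevel sets of this function have exponent $5/6$ [15]. We also borrow anisotropic tilings from curvelet analysis [16], Radon inversion from [17], and random sampling of units from [5].

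These facts alone do not produce a network. A unit acts along its whole sphere, which generally crosses the boundary again far from the place of contact, and there is no second hidden layer to cut the unwanted part away. The main step below shows that this interference costs only a logarithmic factor.

## II. A Common Setting for the Models

### A. Networks and Their Cost

Following [1], a *stimulus* is a function
$$q(x)=w_0+w\cdot x+w_q\|x\|^2$$
on $\mathbb R^d$, $d\ge2$. For the MLP, $w_q=0$. In both models the stimuli form a vector space. A stimulus is *normalized* if its coefficient vector has length one.

A network computes $f=a_0+\sum_{j=1}^h a_j\bar a(q_j)$, where $\bar a$ is the Heaviside function $\mathcal H$ or the logistic function $\sigma$. Its *weight* is $\sum_{j\ge1}|a_j|$.

Let $\Sigma$ be a compact connected real-analytic hypersurface without boundary, lying in the interior of a closed ball $\mathcal D$. Let $s$ be the signed distance to $\Sigma$, positive outside, and let $y=\operatorname{sign}s$ be the class label.

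*Definition 1:* A network *resolves $\Sigma$ at tolerance $\delta$* if $y(x)f(x)\ge1$ for all $x\in\mathcal D$ with $|s(x)|\ge\delta$. The infimum of the weights of such networks is $W(\delta)$. The least number of hidden units of such an $\mathcal H$-network, with unrestricted weights, is $h(\delta)$.

All statements on $W$ hold for either activation. Throughout, $\delta$ is small and $L=\ln(1/\delta)$. Constants, including those implied by $O$, $\lesssim$, and $\asymp$, may depend on $\Sigma$ and $\mathcal D$.

### B. Boundaries and Their Exponents

Let $n=\nabla s$ be the unit normal, and let $A$ be its differential along $\Sigma$. The eigenvalues $\kappa_i$ and unit eigenvectors $e_i$ of $A$ are the principal curvatures and directions. Put $g=\max_i\kappa_i-\min_i\kappa_i$. Points where $g=0$ are *umbilics*.

For $p\in\Sigma$ write $X_i=e_i\cdot(x-p)$ and $Z=n(p)\cdot(x-p)$. The tangent sphere of curvature $\kappa$ has stimulus
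$$q_{p,\kappa}=Z+\tfrac\kappa2\|x-p\|^2 .$$
For bounded $\kappa$, Taylor's formula and the relation $Z^2=Zs+O(\|x-p\|^3)$ give
$$s=q_{p,\kappa}+\tfrac12\sum_i(\kappa_i-\kappa)X_i^2+O\big(\|x-p\|\,|s|+\|x-p\|^3\big).\tag{1}$$

*Definition 2:* A point of $\Sigma$ is *ordinary* if its principal curvatures are distinct and $\partial_{e_i}\kappa_i\ne0$ for all $i$. For $d\ge3$, $\Sigma$ is *canal* if, on some nonempty open subset, a principal curvature has multiplicity exactly $d-2$ and is constant along its own principal directions.

Canal hypersurfaces are envelopes of one-parameter families of spheres. Tubes and nonspherical surfaces of revolution are examples. Table I defines the exponent $\theta$ for each boundary and model. The last column is treated in Section IV.

**TABLE I. THE EXPONENT $\theta$**

| Dimension | Boundary | CBP | MLP | Gaussian (weight only) |
|---|---|---|---|---|
| $d=2$ | circle | $0$ | $1/2$ | $1$ |
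| $d=2$ | any other | $1/3$ | $1/2$ | $1$ |
| $d\ge3$ | sphere | $0$ | $1$ | $1$ |
| $d\ge3$ | canal | $1/2$ | $1$ | $1$ |
| $d=3$ | any other | $5/6$ | $1$ | $1$ |
| $d\ge4$ | any other | $1$ | $1$ | $1$ |

The *exceptional case* is that of CBP in the last row when $\Sigma$ has no ordinary point. An arbitrarily small perturbation of $\Sigma$ removes it.

### C. A Note on the Tools

The following standard facts are used.

- **(T1)** If $k\in\{1,2,3\}$ and $|\phi^{(k)}|\ge\gamma$ on an interval, the part of the interval where $|\phi|\le\eta$ has length $O((\eta/\gamma)^{1/k})$ [18].
- **(T2)** The fibers of a bounded subanalytic set under a projection have a uniformly bounded number of components. A bounded subanalytic curve is a finite union of points and Lipschitz graphs over intervals [19].
- **(T3)** A principal curvature of constant multiplicity at least two is constant along its own principal directions. If $d\ge3$ and all points are umbilics, $\Sigma$ is a sphere [20].
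- **(T4)** Let $\phi$ be smooth, with variation $v$ on the range $q(\mathcal D)$. Then $\phi(q)$ is approximated within $\varepsilon$ by an $\mathcal H$-network with at most $v/\varepsilon$ units and weight at most $v$. It suffices to insert a step whenever the error reaches $\varepsilon$. Steep sigmoids in place of the steps give error at most $2\varepsilon$.

## III. Representation of Smooth Boundaries

### A. What One Unit Can Do

The lower bounds come from measuring how much of $\Sigma$ can lie near one sphere.

*Proposition 1:* Let $d\ge3$. For every normalized stimulus $q$, every ball $B$ of radius $R$, and all $\gamma,\eta>0$,
$$\operatorname{area}\{p\in\Sigma\cap B:\ g(p)\ge\gamma,\ |q(p)|\le\eta\}\lesssim R^{d-2}(\eta/\gamma)^{1/2}.$$

*Proof:* Let $F=q|_\Sigma$, and write
$$q(x)=q(p)+(b+\lambda n)\cdot(x-p)+\tfrac\kappa2\|x-p\|^2$$
with $b$ tangent at $p$. Normalization gives $|q(p)|+\|b\|+|\lambda|+|\kappa|\asymp1$. The intrinsic derivatives at $p$ are
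$$\nabla F=b,\qquad \nabla^2F=\kappa I-\lambda A.\tag{2}$$
The norm of this Hessian is at least $|\lambda|g/2$, and also at least $|\kappa|-O(|\lambda|)$. Hence
$$|F|+\|\nabla F\|+\|\nabla^2F\|\gtrsim g.$$

We may assume that $\eta/\gamma$ is small, since otherwise the claim is trivial. Fix a finite atlas of analytic charts on closed cubes. At each point of the set in question, $|\partial_v^kF|\ge c\gamma$ for some $k\in\{1,2\}$ and one of finitely many fixed directions $v$. By (T2), this inequality defines boundedly many intervals on each line parallel to $v$, uniformly in $q$ and $\gamma$. Apply (T1) on these intervals and integrate over the other $d-2$ coordinates. ■

*Proposition 2:* Let $\theta>0$. There is a nonempty open set $U\subset\Sigma$ such that
$$\operatorname{area}\{p\in U:|q(p)|\le\eta\}\lesssim\eta^\theta$$
for all normalized stimuli of the model and all $0<\eta<1/2$. In the exceptional case the bound is $\eta\ln(1/\eta)$.

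*Proof:* For CBP and a canal boundary, use Proposition 1. In the other cases choose a point $p$ as follows.

For the MLP, take a point farthest from the origin. There $A$ is definite.

For CBP, take an ordinary point if there is one. A curve other than a circle has one. So does a nonspherical, noncanal surface in $\mathbb R^3$, since otherwise some $\partial_{e_i}\kappa_i$ would vanish on an open set without umbilics. In the exceptional case, (T3) provides a point where all multiplicities are at most $d-3$.

The normalized stimuli form a compact set. It is therefore enough to prove the bound for $q$ near a given $q_0$, on a neighborhood of $p$ depending on $q_0$. If $F_0=q_0|_\Sigma$ or its gradient is nonzero at $p$, the area is $O(\eta)$. Otherwise, by (2), its Hessian is nondegenerate unless $q_0$ is a multiple of some $q_{p,\kappa_i}$. For the MLP the Hessian is definite.

Suppose that $p$ is ordinary and, after rescaling, $q_0=q_{p,\kappa_i}$. Along the corresponding line of curvature $x(t)$, parameterized by arc length,
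$$F_0'=(\nabla q_0-n)\cdot x',\qquad(\nabla q_0-n)'=(\kappa_i(0)-\kappa_i(t))\,x'.$$
Thus the third derivative of $F_0$ along the kernel of its Hessian is $-\partial_{e_i}\kappa_i\ne0$. For $d=2$, (T1) now settles both models.

For $d\ge3$, the Morse lemma with parameters [15] gives local coordinates $(v,z)$, depending smoothly on $q$, in which
$$q|_\Sigma=Q(v)+\phi_q(z).$$
Here $Q$ is a nondegenerate quadratic form in $k$ variables, and $k$ is the rank of the Hessian of $F_0$. In a bounded region, the set $\{v:|Q(v)+t|\le\eta\}$ has measure

- $O(\eta)$, if $k\ge3$ or if $k=2$ and $Q$ is definite;
- $O\big(\eta\ln(2+(\eta+|t|)^{-1})\big)$, if $k=2$;
- $O\big(\eta(\eta+|t|)^{-1/2}\big)$, if $k=1$.

This settles the MLP, the exceptional case (where $k\ge2$), and all nondegenerate Hessians.

In the remaining case $k=d-2$, $z$ is a single variable, and $|\phi_q'''|\gtrsim1$. By (T1), the set $\{|\phi_q|\le t\}$ has length $O(t^{1/3})$. Integration in $z$ gives $O(\eta)$ if $d\ge4$. If $d=3$, it gives at most a constant times
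$$\sum_{j\ge0}\eta\,(2^j\eta)^{-1/2}(2^j\eta)^{1/3}\lesssim\eta^{5/6}.\qquad■$$

*Theorem 1:* Both $W(\delta)$ and $h(\delta)$ are $\gtrsim\delta^{-\theta}$. In the exceptional case the bound is $\delta^{-1}/L$.

*Proof:* The case $\theta=0$ is trivial. For $p\in U$, consider the segment joining $p-\delta n$ to $p+\delta n$. If $q$ is normalized and $\mathcal H(q)$ is not constant on this segment, then $|q(p)|\lesssim\delta$. Proposition 2 thus bounds the area of the set of points $p$ whose segments are cut by one unit.

Every segment must be cut, which gives the bound on $h$. Integrating
$$2\le f(p+\delta n)-f(p-\delta n)$$
over $U$ gives the bound on $W$. This also covers sigmoidal units, because $\sigma(q)=\int\mathcal H(q-b)\,\sigma'(b)\,db$ is an average of threshold units. ■

### B. Construction of the Network

Exponent one is reached by a Fourier argument in the manner of [5], [8]. Fix $\Phi\in C_c^\infty(\mathbb R^d)$ with $y\Phi\ge\min(|s|,c)$ on $\mathcal D$ for some $c>0$.

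*Proposition 3:* For the MLP, and hence for CBP, $W(\delta)\lesssim1/\delta$ and $h(\delta)\lesssim1/\delta$.

*Proof:* It suffices to approximate $2\Phi/\delta$ within one. Expand it in a real Fourier series on a large cube. The term of frequency $k\ne0$ is a function of one linear stimulus. Its variation is $v_k/\delta$, where $v_k$ decays faster than any power of $\|k\|$. Apply (T4) with $\varepsilon_k=c'\|k\|^{-d-1}$, where $c'$ is chosen so that $\sum2\varepsilon_k\le1$. Both $\sum v_k$ and $\sum v_k/\varepsilon_k$ converge. ■

Smaller exponents require localized building blocks. Fix a smooth odd function $\chi$ that is nonnegative on $[0,\infty)$, equals one on $[1/2,11/4]$, and vanishes unless $1/4<|t|<3$. Fix a smooth $\psi\ge0$ that equals one on $[-1,1]$ and is supported in $(-2,2)$. Put
$$G(u)=\chi(u_1)\psi(u_2)\psi(u_3),\qquad u\in\mathbb R^3.$$

*Definition 3:* A *plate* is a triple $u=(u_1,u_2,u_3)$ of stimuli, together with a set $P\subset\mathcal D$ called its *core*, such that $yG(u)\ge0$ on $\mathcal D$ and $yG(u)=1$ on $P$.

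A sufficient condition is that, for some $\rho>0$,
$$|s-\rho u_1|\le\tfrac14(\rho+|s|)\quad\text{whenever }|u_2|,|u_3|\le2.\tag{3}$$
Indeed, where $|u_2|,|u_3|\le2$ we then have $yu_1\ge-1/4$, and $yu_1\in[1/2,11/4]$ if also $\rho\le|s|\le2\rho$. We take as core
$$\{\rho\le|s|\le2\rho,\ |u_2|\le1,\ |u_3|\le1\}.$$

*Definition 4:* A *covering of exponent $\theta\in(0,1)$* assigns a family $\mathcal P_\rho$ of plates to each scale $0<\rho\le\rho_0$, with the following properties.

1. The family $\mathcal P_\rho$ has $O(\rho^{-\theta})$ plates, with coefficients $O(1/\rho)$. Their cores cover $\{\rho\le|s|\le2\rho\}$.
2. If $\rho,\rho'\in[\delta,\rho_0]$, $u\in\mathcal P_{\rho'}$, and $\Lambda\ge1$, then $\{\|u\|\le\Lambda\}$ meets $O(L\Lambda(\rho'/\delta)^\theta)$ cores of $\mathcal P_\rho$.

In addition, a fixed finite family of plates must have cores covering $\mathcal D\cap\{|s|\ge\rho_0\}$.

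*Theorem 2:* If the model admits a covering of exponent $\theta$, then
$$W(\delta)\lesssim\delta^{-\theta},\qquad h(\delta)\lesssim\delta^{-\theta}L^5.$$

*Proof:* List the fixed plates and those of scales $\delta,2\delta,4\delta,\dots\le\rho_0$ as $(u^i,P_i)$, $1\le i\le N$. Then $N\lesssim\delta^{-\theta}$, and the cores cover $\mathcal D\cap\{|s|\ge\delta\}$.

Let $\omega$ be uniform on the unit sphere of $\mathbb R^3$. Radon's inversion formula reads
$$G(u)=\mathbb E\,G_\omega(\omega\cdot u),\qquad G_\omega(t)=-\frac1{2\pi}\frac{d^2}{dt^2}\int_{\omega\cdot v=t}G(v).\tag{4}$$
The functions $G_\omega$ are smooth and supported in $(-5,5)$. Each $\omega\cdot u^i$ is a stimulus. By Riemann sums and (T4), $G(u^i)$ is a uniform limit on $\mathcal D$ of networks of weight $O(1)$. Approximating $2\sum_iG(u^i)$ within one proves the bound on $W$.

To bound $h$, we sample (4) in pairs of units that cancel outside a thin shell. Let $b$ be uniform on $[-5,5]$ and independent of $\omega$, and put
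$$\xi(u)=10\,G_\omega'(b)\,\big[\mathcal H(\omega\cdot u-b)-\mathcal H(\omega\cdot u-5)\big].$$
This vanishes unless $|\omega\cdot u|\le5$. Since $\omega\cdot u$ is uniform on $[-\|u\|,\|u\|]$,
$$|\xi|\lesssim1,\qquad\mathbb E\,\xi(u)=G(u),\qquad\mathbb E\,\xi(u)^2\lesssim(1+\|u\|)^{-1}.\tag{5}$$
If $\xi$ is not constant on the ball of radius $\varepsilon\le1$ about $u$, then $|\omega\cdot u-b|\le\varepsilon$ or $|\omega\cdot u-5|\le\varepsilon$. This has probability at most $\varepsilon$.

Define the interference on the $j$th core, and the number of samples assigned to it, by
$$V_j=1+\sup_{x\in P_j}\sum_i\frac1{1+\|u^i(x)\|},\qquad k_j=\lceil KLV_j\rceil,$$
where $K$ is a large constant. With independent copies $\xi_{il}$ of $\xi$, set
$$f(x)=\sum_{i=1}^Nk_i^{-1/2}\sum_{l=1}^{k_i}\xi_{il}(u^i(x)).\tag{6}$$
With this normalization, increasing $k_i$ strengthens the signal on $P_i$ without increasing the variance anywhere.

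We first count the units. With $\Lambda$ ranging over the powers of two in $[1,N]$,
$$\frac1{1+\|u\|}\le\frac2N+\sum_\Lambda\frac2\Lambda\,\mathbf 1\{\|u\|\le\Lambda\}.$$
Insert this in $\sum_jV_j$. The constant terms, and the pairs $(i,j)$ involving a fixed plate, contribute $O(N)$. By Definition 4, each of the $O(L^3)$ triples $(\rho',\rho,\Lambda)$ contributes at most a constant times
$$(\rho')^{-\theta}\cdot\Lambda^{-1}\cdot L\Lambda(\rho'/\delta)^\theta=L\delta^{-\theta}.$$
Hence (6) has $2\sum_jk_j\lesssim KL^5\delta^{-\theta}$ hidden units.

It remains to show that (6) resolves $\Sigma$ with positive probability. Divide each core into $O(\delta^{-4d})$ pieces of diameter at most $\delta^4$, each with constant label. Fix a piece $S\subset P_j$. Every $u^i$ varies by $O(\delta^3)$ on $S$. The variables
$$\zeta_{il}=k_i^{-1/2}\inf_{x\in S}y(x)\,\xi_{il}(u^i(x))$$
are independent and of size $O((KL)^{-1/2})$, and their sum is a lower bound for $yf$ on $S$. By (5), the remark following it, and Definition 3,
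$$\sum_{i,l}\mathbb E\zeta_{il}\ge\sqrt{k_j}-O\Big(\delta^3\sum_i\sqrt{k_i}\Big)\ge\sqrt{k_j}-1,$$
$$\sum_{i,l}\mathbb E\zeta_{il}^2\lesssim V_j+N\delta^3\lesssim V_j.$$
By Bernstein's inequality, the sum falls more than $\sqrt{k_j}/2$ below its mean with probability at most $\exp(-ck_j/V_j)\le\delta^{cK}$, where $c$ is independent of $K$.

There are $O(\delta^{-4d-1})$ pieces in all. For large $K$, some realization avoids all these events. It satisfies $yf\ge\sqrt{k_j}/2-1\ge1$ on every core $P_j$. ■

### C. Covering the Boundary with Plates

*Proposition 4:* For each entry $\theta\in(0,1)$ of Table I, the corresponding model admits a covering of exponent $\theta$.

*Proof:* For the fixed plates, take $(\pm1,0,\|x-p\|^2/r^2)$ with small $r$ and finitely many points $p$ away from $\Sigma$. For the planar MLP, take instead $(\pm1,(x_1-p_1)/r,(x_2-p_2)/r)$.

Below, $c$ is a small constant, $\rho_0$ is then chosen small, and $\ell=c\rho^{1/3}$. An *$\ell$-net* is a maximal $\ell$-separated set.

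*Curves.* For CBP, let $p$ run through an $\ell$-net of $\Sigma$, and take
$$u=\big(q_{p,\kappa_1}/\rho,\ 0,\ \|x-p\|^2/(4\ell^2)\big).$$
For the MLP, put $\tau=c\rho^{1/2}$, use a $\tau$-net, and take
$$u=\big(Z/\rho,\ X_1/(2\tau),\ Z/(2\tau)\big).$$
In both cases (1) gives (3), and property 1 is immediate. For a plate of scale $\rho'$, the set $\{\|u\|\le\Lambda\}$ lies in a ball of radius $O(\Lambda(\rho')^\theta)$. This ball meets $O(1+\Lambda(\rho'/\rho)^\theta)$ cores of scale $\rho$, which gives property 2.

*Surfaces in $\mathbb R^3$.* Order the curvatures so that $g=\kappa_1-\kappa_2$. For each $p$ in an $\ell$-net, put
$$\tau_p=c\,\big(\rho/(g(p)+\ell)\big)^{1/2}.$$
For each $m\in\tau_p\mathbb Z\cap[-2\ell,2\ell]$, take
$$u=\left(\frac{q_{p,\kappa_2}+g(p)(mX_1-m^2/2)}{\rho},\ \frac{X_1-m}{\tau_p},\ \frac{\|x-p\|^2}{4\ell^2}\right).\tag{7}$$
Where $|u_2|,|u_3|\le2$, (1) gives
$$s-\rho u_1=\tfrac12g(p)(X_1-m)^2+O(\ell|s|+\ell^3),$$
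and (3) follows. A point with $\rho\le|s|\le2\rho$ is within $2\ell$ of some $p$, and so belongs to a core. There are $O(\rho^{-2/3})$ centers with $O(\rho^{-1/6})$ plates each, for a total of $O(\rho^{-5/6})$. Property 2 is proved in Appendix I.

*Canal hypersurfaces.* Appendix II provides a family $\mathcal F$ of round $(d-2)$-spheres, whose union is dense in $\Sigma$, with two properties.

- (a) For each $\Gamma\in\mathcal F$ there is a stimulus $q_\Gamma$ that equals $q_{p,\kappa}$ for every $p\in\Gamma$, where $\kappa$ is a principal curvature at $p$.
- (b) If a subfamily is $\tau$-separated in the Hausdorff distance, then only $O(1+R/\tau)$ of its members have a point within distance $R$ of a given $\Gamma\in\mathcal F$.

Put $\tau=c\rho^{1/2}$ and choose a $\tau$-net of $\mathcal F$. By (b) it has $O(1/\tau)$ members. For a member $\Gamma$ of center $z$ and radius $r$, lying in a hyperplane with unit normal $\nu$, take
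$$u=\left(\frac{q_\Gamma}{\rho},\ \frac{\nu\cdot(x-z)}{2\tau},\ \frac{\|x-z\|^2-r^2}{4\tau(r+\tau)}\right).$$
If $\operatorname{dist}(x,\Gamma)\le2\tau$, then $|u_2|,|u_3|\le1$. This gives property 1.

Conversely, suppose that $|u_2|,|u_3|\le\Lambda$ with $\Lambda\ge1$. Then $\big|\|x-z\|-r\big|\le8\Lambda\tau$, and so $\operatorname{dist}(x,\Gamma)\le12\Lambda\tau$. For $\Lambda=2$, (a) and (1) give $|s-q_\Gamma|=O(\tau^2)$, which implies (3). For general $\Lambda$, (b) gives property 2. ■

### D. The Optimal Cost

The preceding results combine into the answer to our question.

*Theorem 3:* Let $\Sigma$ be any compact connected analytic hypersurface, and let $\theta$ be given by Table I for CBP or for the MLP. Outside the exceptional case,
$$W(\delta)\asymp\delta^{-\theta},\qquad\delta^{-\theta}\lesssim h(\delta)\lesssim\delta^{-\theta}L^5,$$
and the factor $L^5$ can be omitted if $\theta\in\{0,1\}$. In the exceptional case, both quantities lie between constant multiples of $\delta^{-1}/L$ and $\delta^{-1}$.

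*Proof:* Theorem 1 gives the lower bounds. For $\theta=0$ one unit suffices. For $\theta=1$ use Proposition 3. In the other cases use Proposition 4 and Theorem 2. ■

The same exponents govern the average error, at any depth.

*Corollary 1:* Let $\theta>0$. The least volume of $\mathcal D$ misclassified by an $\mathcal H$-network with $h$ hidden units is of order $h^{-1/\theta}$, up to powers of $\ln h$. This remains true if the output is allowed to be an arbitrary function of the $h$ hidden units.

*Proof:* A resolving network errs only on a set of volume $O(\delta)$, so Theorem 3 gives the upper bound. For the lower bound, take $\delta=ch^{-1/\theta}$, or $\delta=c/(h\ln h)$ in the exceptional case. For small $c$, the segments in the proof of Theorem 1 are uncut over at least half of $U$. The output is constant on an uncut segment, so half of that segment is misclassified. The total misclassified volume is $\gtrsim\delta$. ■

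For ellipsoids in $\mathbb R^3$, the MLP error is thus of order $h^{-1}$. Up to logarithms, the CBP error is $h^{-6/5}$ when the three axes are distinct, and $h^{-2}$ when exactly two are equal.

## IV. Comparison with Gaussian Radial Basis Function Networks

CBP was proposed in [1] as a combination of the surface-based and prototype-based representations. One may ask whether prototypes alone account for the savings above. Consider networks with units $\mathcal G(x)=\exp(-\|x-z\|^2/b^2)$ of arbitrary centers and widths.

*Proposition 5:* For Gaussian networks, $W(\delta)\asymp1/\delta$ for every $\Sigma$.

*Proof:* For $|t|\le\delta$,
$$\int_\Sigma\|\nabla\mathcal G(p+tn)\|\,dp\lesssim b^{-1}\min(1,b^{d-1})\le1.$$
Hence $\int_\Sigma|\mathcal G(p+\delta n)-\mathcal G(p-\delta n)|\,dp\lesssim\delta$. The lower bound follows as in Theorem 1.

For the upper bound, it suffices that $\Phi$ be a uniform limit of Gaussian networks of bounded weight. This is known from the theory of the bump algebra [21], and a short argument is included. Let $R_0=\Phi$ and $R_{j+1}=R_j-e^{4^{-j}\Delta}R_j$. In both the $L^1$ and the uniform norm,
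$$\|(I-e^{t\Delta})\phi\|\le\min(2\|\phi\|,\ t\|\Delta\phi\|).$$
Using the second bound for the last $d$ factors gives $\|R_j\|\lesssim2^j4^{-jd}$. Thus $\Phi=\sum_je^{4^{-j}\Delta}R_j$ uniformly. The $j$th term is an integral of Gaussian units of total weight $O(2^{jd}\|R_j\|_1)=O(2^{-j(d-1)})$, and these weights are summable. ■

In dimensions two and three, CBP therefore has a strictly smaller weight exponent than both the MLP and the Gaussian network, on every boundary considered here.

## V. Concluding Remarks

The value of the circular input has been determined, at the level of exponents, for all compact connected analytic boundaries. A tangent sphere can cancel one principal curvature. On a generic boundary it then stays within $\delta$ over a patch of area $\delta^{(d-2)/2+1/3}$. A unit that simply crosses the boundary already stays within $\delta$ over an area of order $\delta$. Tangency is the better choice exactly when $d\le3$. In higher dimensions, only spheres and canal hypersurfaces retain a polynomial advantage.

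Two logarithmic gaps remain: the factor $L^5$ in the number of units, and the factor $L$ in the exceptional case. The number of sigmoidal units with unrestricted weights is a different quantity and has not been estimated. The results concern representation, and make no claim that backpropagation finds these networks.

## Appendix I. Overlap of the Plates in Three Dimensions

We verify property 2 of Definition 4 for the plates (7). Fix a plate $u'$ of scale $\rho'$ and mark its data by primes. The stimulus $q=\rho'u_1'$ has a coefficient vector of length $\asymp1$. Put
$$R=\Lambda^{1/2}\ell'+\ell,\qquad\eta=\Lambda\rho'+R^2\ell.$$
If a core of scale $\rho$ meets $\{\|u'\|\le\Lambda\}$, its center $p$ satisfies $\|p-p'\|\le2R$. There are $O((R/\ell)^2)$ such centers. Fix one of them.

Expanding $n$ about $p'$ gives
$$\nabla q(p)=n(p)-g(p')\,(X_1'(p)-m')\,e_1'+O(R^2).$$
Extend $A$ by zero in the normal direction. The operator $g\,e_1e_1^T=A-\kappa_2(I-nn^T)$ is Lipschitz on $\Sigma$, including at umbilics, and at $p$ it annihilates $e_2(p)$. Hence $g(p')\,e_1'\cdot e_2(p)=O(R)$. Consequently
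$$e_2(p)\cdot\nabla q(p)=O(R^2),\qquad n(p)\cdot\nabla q(p)=1+O(R).$$
Moreover, $\kappa_2(p')=\kappa_2(p)+O(R)$.

If $\|x-p\|\le4\ell$ and $|s(x)|\le2\rho$, then $Z=-\frac12(\kappa_1X_1^2+\kappa_2X_2^2)+O(\ell^3)$. Expanding $q$ about $p$ therefore gives
$$q(x)=T_p(X_1)+O(R^2\ell),$$
where
$$T_p(X)=q(p)+(e_1\cdot\nabla q(p))X-\tfrac12g(p)X^2.$$

Let $J_p=\{X\in[-2\ell,2\ell]:|T_p(X)|\le C\eta\}$, with $C$ a large constant. This is a union of at most two intervals. A core centered at $p$ can meet $\{|q|\le\Lambda\rho'\}$ only if its parameter $m$ is within $\tau_p$ of $J_p$. There are $O(1+|J_p|/\tau_p)$ such cores.

The points of $\Sigma$ near $p$ with $X_1\in J_p$ and $|X_2|\le\ell$ form a set of area at least $\ell|J_p|$. On it, $|q|\lesssim\eta$ and $g+\ell\asymp g(p)+\ell$. These sets have bounded overlap as $p$ varies. The total number $M$ of cores met thus satisfies
$$M\lesssim(R/\ell)^2+\frac1{\ell\rho^{1/2}}\int_E(g+\ell)^{1/2},$$
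where $E=\{x\in\Sigma:\|x-p'\|\le6R,\ |q(x)|\le C'\eta\}$.

The part of $E$ where $g\le\ell$ contributes $O((R/\ell)^2)$ to this bound. By Proposition 1, each of the $O(L)$ dyadic ranges of $g$ above $\ell$ contributes $O(R\eta^{1/2})$ to the integral. Since $\rho\asymp\ell^3$,
$$M\lesssim L\,\frac R\ell\left(\Big(\frac{\Lambda\rho'}{\rho}\Big)^{1/2}+\frac R\ell\right).$$
Finally, $R/\ell\lesssim\Lambda^{1/2}(\rho'/\delta)^{1/3}$ and $\rho\ge\delta$. Hence $M\lesssim L\Lambda(\rho'/\delta)^{5/6}$, as required.

## Appendix II. Structure of Analytic Canal Hypersurfaces

We construct the family $\mathcal F$ used in Proposition 4. The local envelope description is classical [20]. What is needed in addition is uniformity near the umbilics.

*Extension of the canal condition.* Let $B$ be the trace-free part of $A$. The set $U=\{\operatorname{tr}B^2>0\}$ of nonumbilic points is open and dense, by analyticity.

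If $d\ge4$, the equality case of Okumura's inequality [22] states that at least $d-2$ eigenvalues of $B$ coincide exactly when
$$(\operatorname{tr}B^3)^2=\frac{(d-3)^2}{(d-1)(d-2)}(\operatorname{tr}B^2)^3.$$
This analytic identity holds on an open set, hence everywhere. Then (T3) gives the canal condition throughout $U$.

If $d=3$, the resultant of the binary forms $\det(v,Av)$ and $v\cdot(\nabla_vA)v$ is analytic on $\Sigma$. On $U$ it equals $\pm g^3\,\partial_{e_1}\kappa_1\,\partial_{e_2}\kappa_2$. It vanishes on an open set, hence everywhere. On each component of $U$, one of the two derivatives therefore vanishes identically.

In either case, choose on each component of $U$ a curvature $\kappa$ satisfying the canal condition. Let $e$ be the remaining principal direction. The function $g^2$ is a constant multiple of $\operatorname{tr}B^2$, so it is analytic on all of $\Sigma$.

*The leaves.* The derivative of $p\mapsto q_{p,\kappa(p)}$ in a tangent direction $v$ is the stimulus
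$$(A-\kappa I)v\cdot(x-p)+\tfrac12(\partial_v\kappa)\|x-p\|^2.$$
It vanishes exactly when $v\perp e$. The map therefore has rank one, and locally equals $q_{t(p)}$ for an analytic submersion $t$. Denote derivatives in $t$ by dots. At $p$, with $t=t(p)$,
$$q_t=\dot q_t=0,\qquad\nabla q_t=n,\qquad(\partial_et)\nabla\dot q_t=\pm g\,e.$$
Differentiating $\dot q_{t(p)}(p)=0$ along $e$ gives $(\partial_et)\ddot q_t=-e\cdot\nabla\dot q_t$. It follows that
$$g^2\,\ddot q_t^{\,2}=\|\nabla\dot q_t\|^4.\tag{8}$$

The set $\Gamma_t=\{q_t=\dot q_t=0\}$ is a round $(d-2)$-sphere or a flat, and an open piece of it lies in $\Sigma$. By analytic continuation all of it does. Compactness then excludes a flat. Both $\nabla q_t=n$ and (8) persist on all of $\Gamma_t$.

The gradient of a stimulus has constant length on its zero set. The right side of (8) is thus a positive constant on $\Gamma_t$, and so $\Gamma_t\subset U$. Differentiating $\nabla q_t=n$ along $\Gamma_t$ shows that its tangent vectors are principal, with curvature $\kappa$. By continuity this is the chosen curvature throughout.

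Hence $U$ is foliated by round spheres $\Gamma(p)$. They form the family $\mathcal F$, and (a) holds.

*Uniform motion of the leaves.* As $t$ varies, $\Gamma_t$ moves at its point $x$ with normal speed $|\ddot q_t(x)|/\|\nabla\dot q_t\|$. On a great circle of $\Gamma_t$, with a suitable origin for the angle, $\ddot q_t=\alpha+\beta\cos\varphi$.

The function $g^2$ extends holomorphically to a neighborhood of $\Sigma$ in $\mathbb C^d$, and the radii of the leaves are bounded. Identity (8) therefore persists for $|\operatorname{Im}\varphi|\le c$, with $c>0$ independent of the leaf. Thus $\alpha+\beta\cos\varphi$ has no zero in this strip, which forces $|\alpha|>|\beta|\cosh c$.

The speeds at any two points of a leaf are consequently comparable. The map $p\mapsto\Gamma(p)$ is therefore locally Lipschitz on $U$ for the Hausdorff distance, with a uniform constant.

*Counting.* Represent a leaf by $(z,r(I-\nu\nu^T))$, where $z$, $r$, and $\nu$ are as in Proposition 4. Euclidean distance between these parameters is equivalent to the Hausdorff distance. The parameters are semialgebraic functions of finitely many derivatives of $s$ on each of the finitely many components of $U$. Hence $\mathcal F$ is a bounded subanalytic curve. By (T2), $\overline{\mathcal F}\setminus\mathcal F$ is finite, and a ball of radius $R$ contains $O(1+R/\tau)$ members of any $\tau$-separated subfamily.

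Suppose that $\Gamma'$ has a point within $R$ of $\Gamma$. Join that point to $\Gamma$ by a path in $\Sigma$ of length $O(R)$. If the path stays in $U$, the Hausdorff distance from $\Gamma'$ to $\Gamma$ is $O(R)$.

Otherwise, follow the path to its first umbilic. The leaves along it converge to a sphere, possibly of radius zero, at Hausdorff distance $O(R)$ from $\Gamma'$. This limit contains an umbilic, so it belongs to $\overline{\mathcal F}\setminus\mathcal F$.

In both cases $\Gamma'$ lies in one of boundedly many balls of radius $O(R)$. This proves (b).
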